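# Hardness of fast rates for online sparse PCA: a first-moment proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Risteski (2018) introduced online sparse PCA as a problem in which improper learning does not give optimal regret efficiently. An exponential-time learner has regret $O(k\log d)$, while under the planted clique conjecture every polynomial-time learner has regret $\Omega(kT^{(1-\epsilon)/4})$.

We give a short proof of this theorem. The main work in the original proof is to control the fluctuations of the learner's loss on a random graph. We observe that the regret guarantee already does this: if $k$ coordinates are never queried, it bounds the loss on every graph, and Markov's inequality finishes the argument. The proof gives the lower bound $\Omega(k^2)$, which is tight up to a factor $O(\log d)$, and it needs no restriction on the learner's predictions.

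## 1 Introduction

A standard way to prove hardness of improper learning is to turn the learner into a statistical test. One feeds it labels that are either pure noise or noise with a planted structure, and measures its *gain* over always predicting zero. Low regret forces a large gain when the structure is present. On pure noise, the expected gain is at most zero.

The laborious step is to pass from this expectation to a probability. In online sparse PCA, the planted gain is much smaller than the $\sqrt T$ fluctuations allowed by generic concentration bounds. Hazan and Risteski (2018) therefore query entries in random order, use an $\ell_1$ constraint on the predictions to bound the variance of each round, and compute the covariances between rounds. This suggests a question:

*Is the expectation alone enough?*

It is, because the reduction only has to work for learners of small regret. A learner with regret $R$ competes in particular with a predictor supported on coordinates that are never queried. Its gain is therefore at least $-R$ on **every** input. A random variable that is at least $-R$ and has mean at most zero is rarely much larger than $R$. On the other hand, a $k$-clique forces a gain of at least $\binom k2-R$. So a learner with $R=o(k^2)$ detects planted cliques.

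## 2 Overview of results

**Online sparse PCA.** The game has dimension $d$, sparsity $k$ and $T$ rounds. The prediction set and the comparator set are

$$\mathcal K=\Big\{X\in[-1,1]^{d\times d}:\sum_{i,j}|X_{i,j}|\le k^2\Big\},\qquad \mathcal U=\big\{uu^\top:u\in\{-1,0,1\}^d,\ \|u\|_0=k\big\}\subseteq\mathcal K .$$

In round $t$ the learner plays $X^t\in\mathcal K$. The adversary reveals an entry $e_t\in[d]\times[d]$ and a label $y_t\in[-1,1]$, and the learner pays $f^t(X^t)$, where $f^t(X)=(X_{e_t}-y_t)^2$. The learner's regret is the supremum, over loss sequences fixed in advance, of

$$\mathbb E\sum_{t=1}^T f^t(X^t)-\min_{X\in\mathcal U}\sum_{t=1}^T f^t(X),$$

with the expectation taken over the learner's coins. The regret is nonnegative, since the labels may agree with a comparator. Polynomial time means polynomial in $d$ and $T$.

Let $\mathcal G(n,1/2)$ be the uniform distribution on graphs with vertex set $[n]$. Let $\mathcal G(n,1/2,k)$ be obtained from it by adding a clique on $k$ random vertices. All parameters are efficiently computable functions of $n$, and $k\to\infty$.

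**Assumption 1** (Planted clique at size $k$). *Every randomized polynomial-time test between $\mathcal G(n,1/2)$ and $\mathcal G(n,1/2,k)$ errs with probability $\Omega(1)$ under at least one of the two distributions.*

One may read $\Omega$ as "for all large $n$" or as "for infinitely many $n$", provided it is read the same way in the theorem.

**Theorem 1.**

1. (Fast rate in exponential time.) *The experts algorithm over $\mathcal U$ has regret $O(k\log d)$, for every $T$.*
2. (No fast rate in polynomial time.) *Suppose Assumption 1 holds at size $k$. Let $T=\binom n2$ and $n+k\le d\le\mathrm{poly}(n)$. Then every polynomial-time learner has regret $\Omega(k^2)$. In particular, if $\epsilon\in(0,1)$ and $k\ge n^{(1-\epsilon)/2}$, its regret is $\Omega(kT^{(1-\epsilon)/4})$.*

**Relation to the original statement.** Hazan and Risteski assume hardness for cliques of size $\omega(n^{1/2-4\epsilon/5})$. The size $k=\lceil n^{(1-\epsilon)/2}\rceil$ lies in that range, so Theorem 1 gives their conclusion from their assumption, with the same $\epsilon$. This size is also polynomially below $\sqrt n$, so the usual planted clique conjecture gives the conclusion for every $\epsilon$.

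Their statement does not fix the horizon, but their proof takes $T=d^{2-\epsilon}$. That regime is included. With the same $k$, the choice $d=\lceil T^{1/(2-\epsilon)}\rceil$ gives

$$T=(1+o(1))\,d^{2-\epsilon},\qquad k=\Theta\big(d^{1/2-3\epsilon/4+\epsilon^2/4}\big)=\omega\big(d^{1/2-4\epsilon/5}\big).$$

Some relation between $k$ and $T$ is necessary. By Remark 3, the bound fails whenever $k\log d=o(T^{(1-\epsilon)/4})$, for example at $T=d^{2-\epsilon}$ and $k=d^{1/2-3\epsilon/4}$. The original theorem must therefore be read as ruling out a regret guarantee on a hard family of parameters, rather than at every triple $(d,k,T)$.

## 3 Prior work

### 3.1 Sparse PCA

Berthet and Rigollet (2013) used planted clique to establish a computational–statistical gap for detecting sparse principal components. The online game, the separation, and the idea of using a signed adjacency matrix as the labels are due to Hazan and Risteski (2018). Their lower bound uses a Chernoff bound for negatively associated variables in the planted case, and the variance computation described above in the random case. We need neither.

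The upper bound is the textbook analysis of exponential weights for exp-concave losses (Cesa-Bianchi and Lugosi, 2006, Chapter 3). We include its proof for completeness.

### 3.2 Hardness of improper learning

Using a learner to tell structured labels from random ones is a general method; see Daniely et al. (2014) and Kothari and Livni (2018). Awasthi et al. (2015) applied it to regret, with a reduction from planted clique. Like them, we query every pair once and average independent runs to handle randomized learners.

The closest recent argument is that of Assos et al. (2026), for a different problem, in which the comparator switches among a few points. They also measure the gain over the zero predictor. They control it on random labels by an exponential-moment bound that holds for every learner. Their lemma could replace the variance computation of Hazan and Risteski, and with our choice of queries it would also give $\Omega(k^2)$. Our proof removes this step: the only fact it uses about random labels is that $\mathbb E(x-y)^2\ge1$ for a fair sign $y$ independent of $x$. The resulting tail bound is weaker, but it suffices.

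The underlying principles are classical. A gambler with bounded debt is unlikely to win much in a fair game (Ville, 1939). Averaging a worst-case prediction guarantee over random bits goes back to Cover (1965), and Rakhlin and Sridharan (2017) derive tail bounds from regret inequalities. Our contribution is to notice that, in this reduction, an unqueried comparator supplies the bound on the debt.

## 4 Part I: A fast rate in exponential time

**Theorem 2** (Part 1 of Theorem 1, quantitative form). *Suppose each of $N$ experts proposes a matrix in $\mathcal K$ in every round. The total loss of the experts algorithm exceeds that of any expert by at most $8\ln N$. In particular, with $\mathcal U$ as the set of experts, the regret is at most $8k\ln(2d)$.*

*Proof.* Let $X^t_a$ be the proposal of expert $a$ in round $t$, and put

$$w^t_a=\exp\Big(-\tfrac18\sum_{s<t}f^s(X^s_a)\Big),\qquad W^t=\sum_a w^t_a .$$

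The algorithm plays $X^t=\sum_a w^t_aX^t_a/W^t$, which lies in $\mathcal K$ by convexity. The function $e^{-z^2/8}$ has second derivative $\frac{z^2-4}{16}e^{-z^2/8}$, so it is concave on $[-2,2]$. By Jensen's inequality,

$$\frac{W^{t+1}}{W^t}=\sum_a\frac{w^t_a}{W^t}\,e^{-f^t(X^t_a)/8}\le e^{-f^t(X^t)/8}.$$

Hence $w^{T+1}_a\le W^{T+1}\le N\exp\big(-\frac18\sum_tf^t(X^t)\big)$ for every $a$. Taking logarithms proves the first claim. The second follows from $|\mathcal U|\le(2d)^k$. ∎

The bound also holds if the learner sees only the gradient $\nabla f^t(X^t)$. A nonzero gradient determines $e_t$ and $y_t$. A round with zero gradient costs the learner nothing and can be skipped.

## 5 Part II: No fast rate in polynomial time

We show the learner the whole graph and report a clique if its gain is large. The regret guarantee is used twice: against the clique, and against $k$ coordinates outside the graph.

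**Theorem 3** (Part 2 of Theorem 1, quantitative form). *Let $2\le k\le n$, $d\ge n+k$, $T=\binom n2$ and $m=\binom k2$. Given a learner with regret $R$, there is a test that runs it $9T^2$ times, with polynomial overhead, and errs with probability at most $2(R+1)/m$ under each of $\mathcal G(n,1/2)$ and $\mathcal G(n,1/2,k)$.*

This implies Part 2 of Theorem 1. For a polynomial-time learner, Assumption 1 forces $(R+1)/m=\Omega(1)$, so $R=\Omega(k^2)$. If $k\ge n^{(1-\epsilon)/2}$, then $T\le n^2$ gives $k^2\ge kT^{(1-\epsilon)/4}$.

*Proof.* Given a graph $G$ on $[n]$, the test works as follows.

- List the pairs $(i,j)$ with $1\le i<j\le n$ in a fixed order $e_1,\dots,e_T$. Set $y_t=1$ if $e_t$ is an edge of $G$, and $y_t=-1$ otherwise.
- Run the learner on this sequence $9T^2$ times independently. The *gain* of a run is $T-\sum_tf^t(X^t)$. Let $\hat g$ be the average gain.
- Answer "planted" if $\hat g\ge m/2$, and "random" otherwise.

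Let $g(G)$ be the expected gain of one run, over the learner's coins, and let $\Delta=|\hat g-g(G)|$. A gain lies in $[-3T,T]$, so for each fixed $G$ the average $\hat g$ has variance at most $1$. Thus $\mathbb E\Delta\le1$. (For a deterministic learner, $\Delta=0$ and one run is enough.)

We need two facts about $g$.

**Lemma 4.** *Every graph $G$ has $g(G)\ge-R$. If $G$ contains a $k$-clique, then $g(G)\ge m-R$.*

**Lemma 5.** *If $G\sim\mathcal G(n,1/2)$, then $\mathbb E\,g(G)\le0$.*

We first deduce the theorem. In the random case, an error implies $g(G)+R+\Delta\ge m/2$. The left side is nonnegative by Lemma 4, and has mean at most $R+1$ by Lemma 5. In the planted case, an error implies $R+\Delta\ge m/2$ by Lemma 4. Again the left side is nonnegative with mean at most $R+1$. In both cases, Markov's inequality bounds the error probability by $2(R+1)/m$.

*Proof of Lemma 4.* Let $u$ be the indicator vector of a $k$-element set $S\subseteq[d]$. Since $uu^\top\in\mathcal U$, the regret guarantee gives

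$$g(G)\ge T-\sum_tf^t(uu^\top)-R .$$

If $S=\{n+1,\dots,n+k\}$, then $uu^\top$ vanishes on every queried entry, so its total loss is $T$. If $S$ is a clique of $G$, then $uu^\top$ pays $0$ on the $m$ pairs inside $S$ and $1$ on every other pair, so its total loss is $T-m$. ∎

*Proof of Lemma 5.* The prediction $x_t=X^t_{e_t}$ depends only on $y_1,\dots,y_{t-1}$ and the learner's coins. So $y_t$ is a fair sign independent of $x_t$, and $\mathbb E(x_t-y_t)^2=1+\mathbb E x_t^2\ge1$. Sum over $t$. ∎

This completes the proofs of Theorems 3 and 1. ∎

The following remarks describe the scope of the result. The proof above does not depend on them.

**Remark 1** (Unrestricted predictions). The set $\mathcal K$ entered the lower bound only through $|x_t|\le1$, and clipping $x_t$ to $[-1,1]$ never increases the loss. So the bound holds for learners that play arbitrary real matrices. It also holds if they know all the queried entries in advance.

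**Remark 2** (Guarantees in probability). Suppose that, on each sequence, a learner's realized regret is at most $R\ge0$ only with some fixed positive probability. Use $O(\log T)$ independent copies as the experts in Theorem 2. With probability at least $1-1/T$, one of them meets the bound, and realized regret never exceeds $4T$. The combined learner has expected regret at most $R+O(\log\log T)$. For $k=n^{\Omega(1)}$, the lower bound therefore covers such guarantees too.

**Remark 3** (Regret $O(k^2\log d)$ in polynomial time). Take as experts all matrices in $\{-1,0,1\}^{d\times d}$ with exactly $k^2$ nonzero entries. They lie in $\mathcal K$, include $\mathcal U$, and number at most $(2d^2)^{k^2}$. By Theorem 2, the regret is at most $8k^2\ln(2d^2)$.

A standard dynamic program computes the prediction. In round $t$, the weight of a matrix $X$ factors over the entries as $\prod_e w_e(X_e)$, where

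$$w_e(v)=\exp\Big(-\tfrac18\sum_{s<t:\,e_s=e}(v-y_s)^2\Big).$$

So $W^t$ is the coefficient of $z^{k^2}$ in

$$\prod_e\Big(w_e(0)+\big(w_e(1)+w_e(-1)\big)z\Big).$$

Replacing the factor of $e$ by $(w_e(1)-w_e(-1))z$ turns this coefficient into $W^tX^t_e$. Every $w_e(v)$ lies in $[e^{-T/2},1]$, so polynomially many bits suffice to approximate each $X^t_e$ within $1/T$ without increasing its absolute value. This keeps the prediction in $\mathcal K$ and adds at most $4$ to the total loss.

## 6 Conclusion

The hardness of fast rates for online sparse PCA follows from two comparators, one expectation and Markov's inequality. For the parameters of Theorem 1, and under Assumption 1, the best polynomial-time regret lies between $\Omega(k^2)$ and $O(k^2\log d)$, while exponential time achieves $O(k\log d)$.

Hazan and Risteski also ask whether hardness extends to regret $O(kT^{1/2-\epsilon})$. We do not settle this. Remark 3 shows that hard instances would need $T^{1/2-\epsilon}=O(k\log d)$, which for small $\epsilon$ is a much shorter horizon than this reduction uses.

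## References

A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

P. Awasthi, M. Charikar, K. A. Lai and A. Risteski. Label optimal regret bounds for online local learning. In *Conference on Learning Theory*, 2015.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*, 2013.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1965.

A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *Symposium on Theory of Computing*, 2014.

E. Hazan and A. Risteski. Computational hardness of fast rates for online sparse PCA: improperness does not help. Manuscript, December 2018.

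P. K. Kothari and R. Livni. Agnostic learning by refuting. In *Innovations in Theoretical Computer Science*, 2018. arXiv:1709.03871.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *Conference on Learning Theory*, 2017. arXiv:1510.03925.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
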